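\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\newcommand{\tc}{t_{\mathrm{conv}}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Belief System Dynamics under Propositional Logic Constraints:\\ A Trichotomy for the Convergence Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear models of belief systems encode logic as a matrix, so they cannot express a rule such as ``$u$ and $v$ imply $z$.'' We study a model in which each agent holds its own propositional constraints of bounded arity, moves its beliefs toward their Euclidean projections on the probabilities these constraints allow, and averages with its neighbors. For every finite constraint language that contains the facts ``true'' and ``false,'' we determine whether the convergence time is polynomial in the number $m$ of statements. On fixed networks with positive self-weights, and with constraint weights bounded below, there are exactly three cases. The time to reach accuracy $\epsilon$ is always $O(m^2\log(m/\epsilon))$; or it obeys this bound for jointly satisfiable constraints but can be exponential when agents contradict each other; or it can be exponential even for satisfiable constraints. Behind the classification is a graph-theoretic bound. Satisfiable constraints need time at most $2^{O(D+1)}m^2\log(m/\epsilon)$, where $D$ is the largest number of multi-premise inferences along a walk in a graph on the literals. The exponent two and the exponential dependence on $D$ are each necessary in general. The upper bounds allow directed networks and stubborn agents, and their dependence on the network is explicit.
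\end{abstract}

\section*{Introduction}

Friedkin et al.~\cite{fri16,par17} modeled a belief system as a population that averages opinions twice: across statements, through a logic matrix, and across people, through a social network. Nedi\'c, Olshevsky and Uribe~\cite{nou} studied this process as a random walk on a product graph, and related its convergence, speed and limit to the two factors. Ye et al.~\cite{ye} gave each agent its own logic matrix. They showed that this can create lasting disagreement, and left the effect of the logic on the convergence rate for future work.

In all of these models the logic is linear. An implication, however, says that one belief is \emph{at most} another, and exclusions and disjunctions are inequalities as well. The beliefs consistent with such a rule form de Finetti's polytope of coherent probabilities. Projecting on these polytopes, a few statements at a time, is an established way to reconcile forecasts~\cite{ov,predd}, and it has recently been applied to systems of language models~\cite{kot}. Combined with social averaging, it is a form of constrained consensus. Geometric convergence of constrained consensus is known for intersecting sets under interior-point or regularity assumptions~\cite{nop,nl}. Those rates contain a geometric constant of the sets, and they do not say how it depends on the logic or on the number of statements.

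We determine when that dependence is polynomial. For agents with private propositional constraints, we take up the three questions of~\cite{nou}:
\begin{enumerate}
\item \emph{Do the beliefs settle?} They do for every logic, even a contradictory one, if the closed groups of non-stubborn agents are aperiodic (Theorem~\ref{thm:when}).
\item \emph{How fast?} For satisfiable constraints of bounded arity, the logic costs a factor at most quadratic in the number of statements and exponential in the depth of an inference graph (Theorem~\ref{thm:time}). Our main result sorts all finite languages containing both facts into the three classes of Table~\ref{tab} (Theorem~\ref{thm:main}).
\item \emph{Where?} In an aperiodic closed group, satisfiable constraints lead to a consensus coherent with each of them, and any lasting disagreement is independent of the initial beliefs (Theorem~\ref{thm:where}).
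\end{enumerate}

Classification by language goes back to Schaefer~\cite{sch}, and a recent example concerns the sensitivity of algorithms~\cite{wy}. The closest precedent is in robust satisfiability. There, assuming the Unique Games Conjecture, polynomial loss is possible for the Boolean languages with facts that we call shallow, and for no others~\cite{gz,dk,dkk}. That theory counts the constraints violated by a truth assignment. We need instead to bound the distance from nearly coherent probabilities to exactly coherent ones. To our knowledge, the depth bound and the classification given here are new.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{6.3cm}|c|c|}
\hline
\textbf{Language} & \textbf{Examples (with both facts)} & \textbf{Satisfiable} & \textbf{Arbitrary}\\
\hline
Tame & all two-literal clauses; implications with ``at most one of three'' & $O(m^2\log m)$ & $O(m^2\log m)$\\
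\hline
Shallow, not tame & ``$u$ and $v$ exclude each other and each implies $z$,'' as one constraint & $O(m^2\log m)$ & $2^{\Theta(m)}$\\
\hline
Not shallow & $u\wedge v\to z$; ``exactly one of three'' & $2^{\Theta(m)}$ & $2^{\Theta(m)}$\\
\hline
\end{tabular}
\caption{\textbf{Worst-case convergence time for $m$ statements.} The accuracy is a sufficiently small constant, there are no stubborn agents, and the network is strongly connected. The parameters $\tau$, $1/\omega$ and $1/\pi_{\min}$ defined below are bounded by a sufficiently large constant.}
\label{tab}
\end{table}

\section*{Results}

\subsection*{Belief Systems with Propositional Constraints}

There are $n$ agents and $m$ statements, and $x_k^i(u)\in[0,1]$ is the belief of agent $i$ in statement $u$ at time $k$. A \emph{literal} is a statement $u$ (positive) or its negation $\neg u$ (negative), and $x(\neg u)=1-x(u)$. A \emph{constraint} $c$ applies a nonempty Boolean relation $R_c$ to at most $r$ distinct statements. A vector $x\in\mathbb R^m$ is \emph{coherent} for $c$ if its restriction to those statements lies in $\conv R_c$. Let $K_c$ be the set of such vectors, $\Pi_c$ the projection on $K_c$, and $\rho_c(x)=x-\Pi_cx$ the \emph{residual}. Norms and distances are Euclidean unless a subscript says otherwise.

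Agent $i$ holds a finite set $\Phi_i$ of constraints, its \emph{logic}, with weights $w_{ic}>0$. The weights of its constraints involving any one statement sum to at most $1$. Given a row-stochastic matrix $A$ and numbers $\lambda^i\in[0,1]$, the dynamics are
\begin{subequations}\label{model}
\begin{align}
\hat x_k^i&=T_i(x_k^i):=x_k^i-\sum_{c\in\Phi_i}w_{ic}\,\rho_c(x_k^i)&&\text{(logic)},\\
\bar x_k^i&=\sum_jA_{ij}\hat x_k^j&&\text{(social influence)},\\
x_{k+1}^i&=\lambda^i\bar x_k^i+(1-\lambda^i)x_0^i&&\text{(stubbornness)}.
\end{align}
\end{subequations}
The beliefs stay in $[0,1]$. Only the first line differs from the model in~\cite{fri16,nou}. If the constraints are equivalences $u\leftrightarrow v$ with weights $2C_{uv}$, that line is multiplication by $C$. This recovers every symmetric stochastic logic matrix with diagonal at least $1/2$.

A \emph{closed group} is a strongly connected component $S$ of the social network with $\lambda^i=1$ and $A_{ij}=0$ for all $i\in S$, $j\notin S$. Its logic is $\bigcup_{i\in S}\Phi_i$. This logic is \emph{shared} if all members have the same constraints and weights. A logic $\Phi$ is \emph{compatible} if
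\[
K(\Phi)=[0,1]^m\cap\bigcap_{c\in\Phi}K_c
\]
is nonempty. Every satisfiable logic is compatible.

By the \emph{clauses} of a relation $R$ we mean its prime implicates, that is, the minimal non-tautological disjunctions of literals that it implies. They define $R$. Each clause $\ell_1\vee\dots\vee\ell_k$ gives an inequality $\sum_jx(\ell_j)\ge1$ valid on $\conv R$. By minimality, each $\ell_j$ is the only true literal of the clause in some tuple of $R$.

\begin{definition}
The \emph{inference graph} of a logic has the literals as nodes. It has an edge $\neg\ell\to\ell'$ whenever $\ell,\ell'$ are distinct literals of a clause of one of the constraints. The edge is \emph{heavy} if that clause has at least three literals. The \emph{depth} $D$ is the supremum of the number of heavy edges on a walk.
\end{definition}

This is a local version of the conditional entailment relation of Nehring and Puppe~\cite{np}. A heavy edge is a deduction that needs further premises. The depth is finite exactly when no strongly connected component contains a heavy edge, and it can be computed in time linear in the size of the graph.

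\begin{definition}
A \emph{language} $\Gamma$ is a finite set of nonempty Boolean relations containing the two \emph{facts} $\{0\}$ and $\{1\}$. It is \emph{shallow} if one of the following holds for all clauses of all its relations:
\begin{itemize}
\item[(S1)] the clause has at most two literals;
\item[(S2)] it is a single literal, an implication $\neg u\vee v$, or has only negative literals;
\item[(S3)] it is a single literal, an implication, or has only positive literals.
\end{itemize}
It is \emph{tame} if all the polytopes $\conv R$, $R\in\Gamma$, can be described by finitely many bounds $\pm x(u)\le b$ and inequalities from one and the same of the following lists:
\begin{itemize}
\item[(T1)] $\pm x(u)\pm x(v)\le b$;
\item[(T2)] $x(u)\le x(v)$, and $a\cdot x\le b$ with $a$ a nonnegative integer vector;
\item[(T3)] $x(u)\le x(v)$, and $a\cdot x\ge b$ with $a$ a nonnegative integer vector.
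\end{itemize}
\end{definition}

Languages of type (S1) are known as bijunctive, and those of types (S2) and (S3) as implicative hitting set languages~\cite{kstw}.

\subsection*{Do the Beliefs Settle?}

The arguments for convergence are standard ones for projection methods~\cite{bb}. We arrange them so that they also cover constraints with no common point.

\begin{lemma}\label{lem:step}
For $a,b\in\mathbb R^m$ let $e=a-b$, $\hat e=T_i(a)-T_i(b)$ and $q=\sum_cw_{ic}\|\rho_c(a)-\rho_c(b)\|^2$. Then $\|e-\hat e\|^2\le q$ and $\|\hat e\|^2\le\|e\|^2-q$. In particular, $T_i$ is nonexpansive and $q\le\|e\|^2$.
\end{lemma}

\begin{proof}
The residual $\rho_c$ is supported on the statements of $c$, so Cauchy--Schwarz in each coordinate gives the first inequality. By~\eqref{firm} in Methods, $\langle e,e-\hat e\rangle\ge q$. Expanding $\|e-(e-\hat e)\|^2$ gives the second.
\end{proof}

Fix a closed group with stationary distribution $\pi$. For a profile $y=(y^i)$ of its members, write $\|y\|_\pi^2=\sum_i\pi_i\|y^i\|^2$, and let $\sd(y)$ be the $\|\cdot\|_\pi$-distance from $y$ to the consensus profile at its $\pi$-mean. By Brouwer's theorem the group has an equilibrium $x_*$ with entries in $[0,1]$. If its logic $\Phi$ is compatible, we take $x_*$ to be a consensus at a point of $K(\Phi)$. If it is shared, we take a consensus at a fixed point of the common map $T_i$. Put
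\[
p_{ic}=\Pi_cx_*^i,\qquad \Xi=\{\xi\in\mathbb R^m:\ p_{ic}+\xi\in K_c\text{ for all members $i$ and all }c\in\Phi_i\}.
\]

\begin{lemma}\label{lem:eq}
For $\xi\in\Xi$, the profile $x_*+\xi=(x_*^i+\xi)_i$ is an equilibrium with the same residuals as $x_*$.
\end{lemma}

\begin{proof}
Let $v_{ic}=\rho_c(x_*^i)$. Averaging the equilibrium equation with weights $\pi$ gives $\sum_{i,c}\pi_iw_{ic}v_{ic}=0$. The point $p_{ic}$ maximizes $\langle v_{ic},\cdot\rangle$ on $K_c$, so $\langle v_{ic},\xi\rangle\le0$. All these products must therefore vanish. Thus $p_{ic}+\xi$ is also a maximizer, which means that it is the projection of $x_*^i+\xi$. Hence $T_i(x_*^i+\xi)=T_i(x_*^i)+\xi$.
\end{proof}

Consider the random walk that, at agent $i$, is killed with probability $1-\lambda^i$ and otherwise moves according to $A$. Let $H<\infty$ be the largest expected time until it is killed or reaches a closed group.

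\begin{theorem}\label{thm:when}
The process~\eqref{model} converges for all logics and all initial beliefs if and only if every closed group is aperiodic. The limit of an aperiodic closed group lies in $x_*+\Xi$.
\end{theorem}

\begin{proof}
The empty logic shows necessity. In an aperiodic closed group put $e_k=x_k-x_*$ and
\begin{equation}\label{qk}
q_k=\sum_{i,c}\pi_iw_{ic}\|\rho_c(x_k^i)-\rho_c(x_*^i)\|^2 .
\end{equation}
Lemma~\ref{lem:step} and Jensen's inequality give $\|e_{k+1}\|_\pi^2\le\|e_k\|_\pi^2-q_k$. So $q_k\to0$, and hence $e_{k+1}-Ae_k\to0$. Since $A^k\to\one\pi'$ geometrically on the group, $\sd(e_k)\to0$. Any limit point is therefore of the form $x_*+\xi$ and has the residuals of $x_*$, so $\xi\in\Xi$. It is an equilibrium, and the distance to an equilibrium never increases. Thus the whole sequence converges.

For the agents outside closed groups, Brouwer's theorem gives a solution of
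\begin{equation}\label{outside}
x_\infty^i=\lambda^i\sum_jA_{ij}T_j(x_\infty^j)+(1-\lambda^i)x_0^i
\end{equation}
with the closed groups held at their limits. The errors $b_k^i=\|x_k^i-x_\infty^i\|\le\sqrt m$ satisfy $b_{k+1}^i\le\lambda^i\sum_jA_{ij}b_k^j$. If all errors in closed groups are at most $\delta$ from time $k_0$ on, iteration and Markov's inequality give
\begin{equation}\label{absorb}
b_{k_0+k}^i\le\delta+\sqrt m\,2^{-\lfloor k/\lceil2H\rceil\rfloor}.
\end{equation}
Hence these errors tend to zero as well.
\end{proof}

\subsection*{How Fast Do the Beliefs Settle?}

Let $\tc(\epsilon)$ be the first time from which, for all initial beliefs, every $x_k^i(u)$ stays within $\epsilon$ of its limit. We attach two numbers to a closed group. Its \emph{relaxation time} $\tau$ is the least $\tau\ge1$ with $\sd(Ay)^2\le(1-1/\tau)\sd(y)^2$ for all $y$. It is finite when all self-weights are positive (see Methods). Its \emph{least weight} is
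\[
\omega=\min_c\sum_{i:\,c\in\Phi_i}\pi_iw_{ic}\quad\text{for a compatible or shared logic},\qquad \omega=\min_{i,\,c\in\Phi_i}\pi_iw_{ic}\quad\text{otherwise},
\]
with $\omega=1$ for the empty logic. Finally, $\pi_{\min}$ is the least stationary weight in any closed group, or $1$ if there are none.

The first lemma turns an error bound into a rate, following the usual scheme~\cite{lt,nl}.

\begin{lemma}\label{lem:rate}
Consider a closed group with $\tau<\infty$. Suppose that
\begin{equation}\label{kappa}
\dist(\xi,\Xi)^2\le\kappa\sum_{i,c}\pi_iw_{ic}\dist(p_{ic}+\xi,K_c)^2
\end{equation}
whenever $\xi$ is the $\pi$-mean of $x-x_*$ for a profile $x$ with entries in $[0,1]$. Then
\[
\|x_k-x_\infty\|_\pi\le2\sqrt m\,\exp\Big(-\frac{k}{10\tau(1+\kappa)}\Big).
\]
\end{lemma}

\begin{proof}
Let $e=x_k-x_*$ have mean $\xi$. Put $\hat e^i=T_i(x_k^i)-T_i(x_*^i)$ and $\Delta=q_k+\sd(\hat e)^2/\tau$. By Lemma~\ref{lem:eq}, $\Delta$ is unchanged if $x_*$ is replaced by another point of $x_*+\Xi$. By Lemma~\ref{lem:step}, one step lowers the squared distance to each such point by at least $\Delta$. So the distance $d_k$ from $x_k$ to $x_*+\Xi$ satisfies $d_{k+1}^2\le d_k^2-\Delta$.

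Lemma~\ref{lem:step} also gives $\sd(e)\le\sd(\hat e)+\sqrt{q_k}$. Moreover,
\[
\dist(p_{ic}+\xi,K_c)\le\|\rho_c(x_*^i+\xi)-\rho_c(x_*^i)\|\le\|\rho_c(x_*^i+\xi)-\rho_c(x_k^i)\|+\|\rho_c(x_k^i)-\rho_c(x_*^i)\|.
\]
By the same lemma, the sum in~\eqref{kappa} is therefore at most $(\sd(e)+\sqrt{q_k})^2\le(\tau+4)\Delta$. Consequently
\[
d_k^2=\sd(e)^2+\dist(\xi,\Xi)^2\le5\tau(1+\kappa)\Delta .
\]
Thus $d_k^2\le m\exp(-k/(5\tau(1+\kappa)))$. The trajectory after time $k$ stays within $d_k$ of the point of $x_*+\Xi$ nearest to $x_k$, so $\|x_k-x_\infty\|_\pi\le2d_k$.
\end{proof}

The main task is to bound $\kappa$. We begin with the inequalities that occur in tame languages.

\begin{lemma}\label{lem:tame}
Consider a feasible system in $m$ variables made of upper and lower bounds on every variable and inequalities from one of the lists (T1)--(T3), with arbitrary real constant terms. Let its rows have $\ell_1$-norm at most $B$. If the vector of violations at $x$ has norm $V$, then some solution is within $\ell_\infty$-distance $O(B\sqrt m\,V)$ of $x$.
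\end{lemma}

\begin{proof}
Translate so that $x=0$. For (T1) we use the standard reduction to shortest paths. Take nodes $\pm u$, with the convention $y(-u)=-y(u)$. An inequality $y(\alpha)-y(\beta)\le b$ gives edges $\beta\to\alpha$ and $-\alpha\to-\beta$ of length $b$. A bound $y(\alpha)\le b$ gives an edge $-\alpha\to\alpha$ of length $2b$. Feasibility excludes negative cycles. Let $d(\alpha)\le0$ be the least length of a possibly empty path ending at $\alpha$. A simple path uses fewer than $2m$ inequalities, and each contributes at least $-2$ times its violation. So $d\ge-2\sqrt{2m}\,V$. The vector $y(\alpha)=(d(\alpha)-d(-\alpha))/2$ is a solution with $\|y\|_\infty\le\sqrt{2m}\,V$.

For (T3), solve the bounds and difference inequalities in this way. The resulting $y$ violates each remaining inequality $a\cdot y\ge b$ by at most $\delta=V+B\sqrt{2m}\,V$. The solutions of the bounds and difference inequalities form a compact lattice. Its greatest element $y^+$ dominates a solution of the whole system, and is therefore one. Put $y'=\min(y+\delta\one,y^+)\ge y$. This vector satisfies the bounds and difference inequalities. On the support of $a$, either $y'=y^+$ or some coordinate has risen by $\delta$. In both cases $a\cdot y'\ge b$. The list (T2) is symmetric.
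\end{proof}

Lemma~\ref{lem:tame} does not cover shallow languages. Even a relation defined by two-literal clauses can have complicated facets, since all stable set polytopes arise in this way. The next lemma deals with such facets without listing them.

\begin{lemma}\label{lem:shift}
For a directed graph on a finite set $N$, let $O$ be the cone of nonnegative vectors with $y(v)\le y(u)$ on every edge $v\to u$. Let $P\subseteq O$ be a nonempty polytope given by inequalities $a\cdot y\le b$, with integer rows of $\ell_1$-norm at most $B\ge1$ and real $b$. Suppose that $P$ is closed under coordinatewise multiplication by every indicator vector in $O$. If $x\in O$ and $\dist_\infty(x,P)<\delta/B$, then $(x-\delta\one)_+\in P$.
\end{lemma}

\begin{proof}
Every $g\in O\cap[0,1]^N$ is an average of the indicators of its level sets. Hence $P$ is closed under multiplication by $g$.

Let $U=\{u:x(u)>\delta\}$ and $y=(x-\delta\one)_+$. Both $\one_U$ and $y$ lie in $O$. Multiply a point of $P$ nearest to $x$ in $\ell_\infty$ by $\one_U$ to obtain $p\in P$. Then $p$ is positive on $U$, and
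\[
\zeta:=y-p=-\delta\one_U+\eta,
\]
where $\eta$ is supported on $U$ and $\|\eta\|_\infty<\delta/B$.

Suppose $y\notin P$, and let $e$ be the last point of $P$ on the segment from $p$ to $y$. Some inequality has $a\cdot e=b$ and $a\cdot\zeta>0$. Fix $0<s<\min_Ue$. For small $\theta>0$ put $e'=e-s\one_U+\theta\zeta$, and let $g=e'/e$ on $U$ and $g=0$ elsewhere. Then $0\le g\le1$.

We claim that $g\in O$. Consider an edge $v\to u$ with $v\in U$, so that $u\in U$. If $e(v)<e(u)$, then $g(v)<g(u)$ at $\theta=0$, and hence for small $\theta$. If $e(v)=e(u)$, then $e+\theta\zeta\in O$ gives $\zeta(v)\le\zeta(u)$, and again $g(v)\le g(u)$.

It follows that $e'\in P$, so $s\,a\cdot\one_U\ge\theta\,a\cdot\zeta>0$. By integrality $a\cdot\one_U\ge1$. But then $a\cdot\zeta\le-\delta+B\|\eta\|_\infty<0$, a contradiction.
\end{proof}

We now apply this shift level by level, with the levels read off the inference graph.

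\begin{lemma}\label{lem:depth}
There is a constant $C=C(r)$ such that, for every compatible logic $\Phi$ of finite depth $D$ and every $x\in[0,1]^m$,
\[
\dist_\infty(x,K(\Phi))\le C^{D+1}\sqrt m\,\Big(\sum_{c\in\Phi}\dist(x,K_c)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $r$, and $B=B(r)$ is as in Methods. We may assume that the sum is positive.

\emph{Step 1: short clauses.} The inequalities of the clauses with one or two literals hold on $K(\Phi)$, as do the bounds $0\le x\le1$. By Lemma~\ref{lem:tame} we may move $x$ so that it satisfies all of them exactly. Choose $\epsilon>0$ of order $\sqrt m\,(\sum_c\dist(x,K_c)^2)^{1/2}$, evaluated at the original $x$, that bounds in $\ell_\infty$ both this move and the new distance to every $K_c$.

\emph{Step 2: forced literals.} Recursively, call a literal \emph{forced} if it belongs to a clause whose other literals, if any, have forced negations. A forced literal equals $1$ on all of $K(\Phi)$, so no statement is forced both ways.

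Let $d(\ell)\le D$ be the largest number of heavy edges on a walk ending at $\ell$. We claim that $1-x(\ell)\le(2r)^{d(\ell)}\epsilon$ for forced $\ell$, by induction on the order of forcing. For a clause with one or two literals this follows from Step~1. For a longer clause the incoming edges are heavy, and its inequality gives
\[
1-x(\ell)\le r\epsilon+(r-1)(2r)^{d(\ell)-1}\epsilon\le(2r)^{d(\ell)}\epsilon .
\]

Set all forced literals to $1$ and remove their statements. Each relation is replaced by a nonempty restriction, whose convex hull is a face of the old one. The restriction is defined by the \emph{remaining clauses}: those not yet satisfied, with their false literals deleted. Each of these retains at least two literals. By~\eqref{hoffman}, $x$ is within $\ell_\infty$-distance $\delta_{-1}$ of each restricted polytope, where $\delta_{-1}$ is a constant multiple of $(2r)^D\epsilon$. If $\delta_{-1}\ge1/(2B)$ the lemma is trivial, since the cube has $\ell_\infty$-diameter $1$. Assume otherwise.

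\emph{Step 3: levels.} Put $h(\ell)=d(\ell)-d(\neg\ell)$. For two literals of a clause, the edges $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ give
\begin{equation}\label{potential}
h(\ell)+h(\ell')\ge0,\quad\text{strictly if the original clause has at least three literals.}
\end{equation}
Exchanging statements with their negations where needed, arrange that $h(\neg u)\ge0$ for all $u$, and that $x(u)\le1/2$ when $h(\neg u)=0$. Call $h(\neg u)\in\{0,\dots,D\}$ the \emph{level} of $u$. Let $N_{-1}$ consist of the statements of level $0$ with $x(u)=1/2$. For $j\ge0$, let $N_j$ consist of the other statements of level $j$.

Suppose a remaining clause contains a positive literal $u\in N_j$, $j\ge0$. We claim that
\begin{itemize}
\item[($*$)] either it contains $\neg v$ with $v$ of level greater than $j$, or it is an original two-literal clause $v\to u$ with $v\in N_j$.
\end{itemize}
Take another literal $\ell$ of the remaining clause. By~\eqref{potential}, $h(\ell)\ge j$. Positive literals have $h\le0$, so $h(\ell)>j$ gives the first alternative. If $h(\ell)=j$, the original clause has two literals, and for $j>0$ this is the second alternative. For $j=0$, Step~1 gives $x(\ell)\ge1-x(u)>1/2$, so again $\ell=\neg v$ with $v\in N_0$.

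\emph{Step 4: the shift.} Let $\delta_j=3rB^{r+2}\delta_{j-1}$ for $j\ge0$. Define
\[
y=x\ \text{ on }N_{-1},\qquad y=(x-\delta_j\one)_+\ \text{ on }N_j\quad(0\le j\le D).
\]
It suffices to show that $y$ is coherent for every restricted relation $R$. Fix one, and from now on consider only its coordinates. Let $P_j$ be the projection of $\conv R$ on $N_{-1}\cup\dots\cup N_j$. We show by induction that the corresponding part of $y$ lies in $P_j$.

For $j=-1$, a half-integral point violates an integer inequality by a multiple of $1/2$. Here the violations are at most $B\delta_{-1}<1/2$, so they vanish.

For $j\ge0$, consider the slice
\[
P=\{p\in\mathbb R^{N_j}:(y|_{N_{-1}\cup\dots\cup N_{j-1}},\,p)\in P_j\},
\]
which is nonempty by induction. The vector $x|_{N_j}$ violates its inequalities by at most $2B\delta_{j-1}$. By~\eqref{hoffman}, its $\ell_\infty$-distance to $P$ is less than $\delta_j/B$. Let $O$ be the cone of the original two-literal clauses $v\to u$ of this constraint inside $N_j$. Then $P\subseteq O$, and $x|_{N_j}\in O$ by Step~1.

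Let $\one_U\in O$. In any tuple of $R$, set to false all of $N_j\setminus U$ and all statements of level greater than $j$. By ($*$), a clause that loses a true literal contains a negative literal that is now true. So the result is still in $R$. Applying this to each tuple of a convex combination shows that $P$ is closed under multiplication by $\one_U$. Lemma~\ref{lem:shift} gives $y|_{N_j}\in P$, which completes the induction.

Together with the forced values, $y$ is a point of $K(\Phi)$, and we have moved by $O(\delta_D)$ in total.
\end{proof}

\begin{theorem}\label{thm:time}
Suppose that every closed group $S$ has finite relaxation time $\tau_S$. For a large enough constant $C$, let $\kappa_S$ be any of the following that applies:
\begin{itemize}
\item[(a)] $C^{D+1}m^2/\omega_S$, if the logic of $S$ is compatible and has finite depth $D$;
\item[(b)] $Cm^2/\omega_S$, if its relations belong to a tame language $\Gamma$;
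\item[(c)] $C^m/\omega_S$, in all cases.
\end{itemize}
Here $C$ depends only on $r$, and in (b) on $\Gamma$. Then for $0<\epsilon\le1/2$,
\[
\tc(\epsilon)=O\Big(\big(H+\max_S\tau_S\kappa_S\big)\log\frac{m}{\pi_{\min}\epsilon}\Big).
\]
For a group with shared logic, $\tau_S\kappa_S$ may be replaced by $\max\{\tau_S,\kappa_S\}$.
\end{theorem}

\begin{proof}
We check~\eqref{kappa}. By the choice of $x_*$, each distinct set $K_c-p_{ic}$ has total weight at least $\omega_S$ in that sum. In case (a), $x_*$ is a consensus at some $z\in K(\Phi)$ and $\Xi\supseteq K(\Phi)-z$. Apply Lemma~\ref{lem:depth} to $z+\xi\in[0,1]^m$, and use $\dist\le\sqrt m\,\dist_\infty$. In case (b), $\Xi$ is given by the inequalities of $\Gamma$ with shifted constant terms. Add the bounds $\pm\xi(u)\le1$, which hold both at our $\xi$ and at the solution $0$, and apply Lemma~\ref{lem:tame}. Case (c) follows from~\eqref{hoffman} in dimension $m$. Lemma~\ref{lem:rate} and~\eqref{absorb} now give the bound.

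For a shared logic, the identity $\sd(y)^2=\frac12\sum_{i,j}\pi_i\pi_j\|y^i-y^j\|^2$ shows that the logic step does not increase $\sd$. After $O(\tau_S\log(m/(\pi_{\min}\epsilon)))$ steps, the group is therefore within $\epsilon\sqrt{\pi_{\min}}/6$ of a consensus profile. By nonexpansiveness it stays that close to the trajectory started from this profile, and the two limits are equally close. The latter trajectory is that of a single agent, to which Lemma~\ref{lem:rate} applies with $\tau=1$ and the same $\kappa_S$.
\end{proof}

The maximum in the last statement is the behavior described in~\cite{nou} for a common logic matrix. For private logics the product $\tau m^2$ is unavoidable. Place an even number $m\ge4$ of statements on a cycle. Give the equivalence $u\leftrightarrow u+1$, with weight $1$, to agent~1 for odd $u$ and to agent~2 for even $u$. Let $A_{12}=A_{21}=a\in(0,1/2]$ and $\lambda^1=\lambda^2=1$, so that $\tau=1/(4a(1-a))$, $\omega=1/2$ and $D=0$. The mean $y_k(u)$ of the holder's beliefs in $u$ and $u+1$ obeys
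\[
y_{k+1}(u)=(1-a)y_k(u)+\tfrac a2\big(y_k(u-1)+y_k(u+1)\big).
\]
Its slowest nonconstant Fourier mode has eigenvalue $1-\Theta(a/m^2)$. Hence $\tc(1/4)=\Omega(\tau m^2)$.

\subsection*{Which Languages Are Slow?}

A rule with two premises lets a small doubt double. Chains of this kind underlie the integrality gaps for Horn formulas~\cite{gz}, and every language that is not shallow contains one.

\begin{lemma}\label{lem:double}
If $\Gamma$ is not shallow, then for every $L\ge1$ there is a satisfiable logic over $\Gamma$ on $O(L)$ statements, each in at most three constraints, with the following property. Every aperiodic closed group with this logic has $\tc(1/4)\ge2^{L-1}$, however the constraints are distributed and weighted.
\end{lemma}

\begin{proof}
Since (S1) fails, some $R\in\Gamma$ has a clause $\ell_1\vee\dots\vee\ell_k$ with $k\ge3$. Add facts making $\ell_4,\dots,\ell_k$ false. Call $\ell_1,\ell_2$ the inputs and $\neg\ell_3$ the output. In a coherent vector, zero inputs force a zero output. Let $\sigma_j\in R$ have $\ell_j$ as the only true literal of the clause. For $0\le s\le1/2$, the coherent point $s\sigma_1+s\sigma_2+(1-2s)\sigma_3$ has inputs $s$ and output $2s$.

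We can arrange that the inputs and the output have the same sign. If some clause with at least three literals has both signs, choose $\ell_1,\ell_2$ of one sign and $\ell_3$ of the other. Otherwise our clause is, by symmetry, all positive. As (S3) fails, there is then an all-negative clause with at least two literals. Use facts to make all but two of them, $\ell$ and $\ell'$, false. Then $x(\ell)=0$ forces $x(\neg\ell')=0$, and $x(\ell)=x(\neg\ell')=s$ extends to a coherent point for all $s\in[0,1]$. Attaching this gadget to the output reverses its sign.

Take literals $a_j,b_j$, $0\le j\le L$, of the common sign. Add facts making $a_0$ and $b_0$ false. For each $j<L$ add two copies of the doubling gadget with inputs $a_j,b_j$ and outputs $a_{j+1}$ and $b_{j+1}$, using new statements for all other coordinates. Taking $s=0$ everywhere gives a satisfying assignment. Every point of $K(\Phi)$ has $x(a_L)=0$, and by Theorem~\ref{thm:when} so does the limit.

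Start all agents at a vector $x_0$ with $x_0(a_j)=x_0(b_j)=2^{j-L}$ that is coherent for all gadgets. Only the first two facts have nonzero residuals, so $\|T_i(x_0)-x_0\|\le\sqrt2\,2^{-L}$. Nonexpansiveness gives $\|x_k^i-x_0\|\le\sqrt2\,k\,2^{-L}$ by induction. The belief in $a_L$ must fall by $3/4$, which takes at least $2^{L-1}$ steps.
\end{proof}

For the rule $u\wedge v\to z$, this logic has $2L+2$ statements and depth $2L-1$. So the exponential dependence on $D$ in Theorem~\ref{thm:time} is necessary.

The languages between tame and shallow need a different construction, because their slow behavior comes from facets and is invisible in their clauses. A \emph{wire} from a literal $\ell$ to a literal $\ell'$ is a gadget of at most two constraints, with its own auxiliary statements, such that coherence implies $x(\ell)\le x(\ell')$. We also require every common value $x(\ell)=x(\ell')\in[0,1]$ to extend to a coherent point, which is Boolean when the value is $0$. A relation with the clause $\neg\ell\vee\ell'$ is a one-constraint wire. Its polytope projects on these two literals as the triangle $x(\ell)\le x(\ell')$ or as the diagonal of the unit square.

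\begin{lemma}\label{lem:amp}
Let $\Gamma$ be shallow but not tame. Then some $R\in\Gamma$ is an \emph{amplifier} in the following sense. It has literals on distinct coordinates, divided into one output, one or more inputs, and controls with prescribed values in $[0,1]$. There are $t_0\in[0,1)$, $\beta>0$ and $\gamma>1$ such that, for $0\le s\le\beta$:
\begin{itemize}
\item[(i)] some tuple of $R$ makes all these literals false;
\item[(ii)] some point of $\conv R$ has the prescribed controls, all inputs $t_0+s$, and output $t_0+\gamma s$;
\item[(iii)] every point of $\conv R$ with the prescribed controls and all inputs at least $t_0+s$ has output at least $t_0+\gamma s$.
\end{itemize}
Moreover, $\Gamma$ provides arbitrarily long chains of one-constraint wires, and a wire from the end of such a chain, or from an output, to any input of a new copy of $R$.
\end{lemma}

\begin{proof}
\emph{Reduction.} We first find $R\in\Gamma$ which, after negating some coordinates, satisfies (S2) while $P=\conv R$ has no description by bounds and (T2). If $\Gamma$ satisfies (S2) this is immediate. If it satisfies (S3), negate all coordinates.

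Otherwise $\Gamma$ satisfies (S1) and has clauses of both forms $u\vee v$ and $\neg u\vee\neg v$. These give one-constraint wires that change sign, and so wires between literals of any signs. As (T1) fails, for some $R$ the polytope $Q$ cut out of the cube by the clause inequalities is larger than $P$. Move from the barycenter of $R$ toward a point of $Q\setminus P$, and let $e$ be the last point in $P$. Then $0<e(u)<1$ on all nonconstant coordinates. Write $e=\theta\sigma+(1-\theta)p$ with $\sigma\in R$, $p\in P$ and $0<\theta<1$, and negate coordinates so that $\sigma=0$. Now $R$ satisfies (S2), and $p>e$ on all nonconstant coordinates. A point $y\in Q\setminus P$ just beyond $e$ therefore has $0\le y\le p$. It satisfies every bound and every inequality of type (T2) that is valid on $P$, as required.

Next, project away the constant coordinates, and all but one of any set of coordinates that are equal throughout $R$. They will serve as auxiliary statements. Both properties of $R$ persist, and now $0\in R$, which gives (i). Write $u\prec z$ if $u\ne z$ and $R$ implies $u\to z$. This is a strict partial order. The nonnegative $\prec$-monotone vectors lying below some point of $P$ form a set described by bounds and (T2). This set contains $P$, so it contains some $y\notin P$.

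\emph{Choice of the output.} Call a coordinate $u$ \emph{free} if, in every point $p\in P$, we can lower $p(u)$ to $\max_{v\prec u}p(v)$ without leaving $P$. An empty maximum is $0$. By convexity, a free coordinate can also be lowered to any intermediate value. If all coordinates were free, we could lower a point of $P$ to $y$ one coordinate at a time, from the bottom of the order upward. So some coordinate is not free. Let $z$ be a $\prec$-minimal one, let $p$ witness this, and put $t_1=\max_{u\prec z}p(u)$.

For $0\le t\le t_1$, replace $p(u)$ by $\min\{p(u),t\}$ for all $u\prec z$. These coordinates are free, so the result $p^t$ is in $P$. Let $g(t)$ be the least value to which its $z$-coordinate can be changed within $P$. This is a maximum of finitely many affine functions of $p^t$, so $g$ is continuous and piecewise linear. We have $g(t)\ge t$ and $g(t_1)>t_1$. Also $g(0)=0$: by (S2), $z$ can be set to false in any tuple in which its predecessors are false. In particular $t_1>0$ and $z$ has a predecessor $u$. The clause $u\to z$ supplies the wires when $\Gamma$ satisfies (S2) or (S3).

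Let $t_0<t_1$ be the last zero of $g(t)-t$. Then $g(t_0+s)=t_0+\gamma s$ on some interval $0\le s\le\beta$, with $\gamma>1$. Take $z$ as the output, and the $u\prec z$ with $p(u)>t_0$ as the inputs. Reduce $\beta$ so that $t_0+\beta\le p(u)$ for all inputs. The other coordinates are controls, with their values in $p$. This gives (ii). Given a point as in (iii), lower its inputs to $t_0+s$ from the bottom upward. This is possible because they are free and all controls preceding them are at most $t_0$. The output is unchanged, so it is at least $g(t_0+s)$.
\end{proof}

To make a chain of amplifiers slow, we need an exponentially small signal that persists at equilibrium. A disagreement about facts provides one.

\begin{lemma}\label{lem:conflict}
If $\Gamma$ is shallow but not tame, there is $c_0>0$ such that for all large $m$ some system over $\Gamma$ has $\tc(c_0)\ge2^{c_0m}$. It has two non-stubborn agents, all $A_{ij}=1/2$, and all weights at least $c_0$. The logic of each agent is satisfiable.
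\end{lemma}

\begin{proof}
We first build one weighted logic, with convex energy $f(x)=\frac12\sum_cw_c\dist(x,K_c)^2$. Let $w>0$ be a small constant. To \emph{pin} a literal $\ell$ at $t$ with weight $w$, add the fact that $\ell$ is true with weight $wt$ and the fact that it is false with weight $w(1-t)$, omitting a fact of weight zero. Up to an additive constant, this contributes $\frac w2(x(\ell)-t)^2$ to $f$.

\emph{The ladder.} Join literals $b_0,\dots,b_M$ by one-constraint wires of weight $4w$. Pin $b_0$ at $1$ and $b_1,\dots,b_{M-1}$ at $t_0$, all with weight $w$. Pin $b_M$ at $t_0$ with weight $2w$. Minimizing the ladder's energy over its auxiliary statements leaves a strictly convex function of the numbers $e_j=x(b_j)-t_0$. Where the $x(b_j)$ are strictly decreasing in $(0,1)$, this function is, up to a constant,
\[
\frac w2\Big[(e_0-1+t_0)^2+\sum_{j=1}^{M-1}e_j^2+2e_M^2+2\sum_{j=0}^{M-1}(e_j-e_{j+1})^2\Big].
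\]
Its gradient vanishes at $e_j=(1-t_0)2^{-j-1}$. So every minimizer of the ladder's energy has $x(b_M)=t_0+\eta$, where $\eta=(1-t_0)2^{-M-1}$.

\emph{The chain.} Let $L=\Theta(M)$ be the largest integer with $\gamma^L\eta\le\beta$. Take $L$ amplifiers and pin their controls at the prescribed values. Wire $b_M$ to each input of the first amplifier, and each output to each input of the next. Give all these constraints and pins weight $w$.

By Lemma~\ref{lem:amp}(ii), one vector simultaneously minimizes the ladder's energy, meets the pins of the controls exactly, and is coherent for the amplifiers and the wires of the chain. Every minimizer of $f$ therefore does all three. By (iii), its last output is at least $t_0+\gamma^L\eta>t_0+\beta/\gamma$.

Let $x_0\in[0,1]^m$ minimize the ladder's energy and meet the pins of the controls, but have all inputs and outputs equal to $t_0$. Choose the auxiliary values in the chain as if $b_M$ had value $t_0$. Then only the at most $r$ constraints joining $b_M$ to the chain contribute to the gradient, and $\|\nabla f(x_0)\|\le r\eta$.

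\emph{The two agents.} By (i), all the wires and amplifiers are satisfied by an assignment $\sigma$ that makes their designated literals false. Give agent~1 the constraints that $\sigma$ satisfies. Give agent~2 the others, which are facts satisfied by the negation of $\sigma$. Double all weights. They are admissible for small $w$, since each statement is in a bounded number of constraints.

Started at $x_0$, the two agents always agree and follow the nonexpansive map $x\mapsto x-\nabla f(x)$. Their limit minimizes $f$, and each step has length at most $r\eta$. The last output must rise by more than $\beta/\gamma$, so $\tc(\beta/(2\gamma))\ge\beta/(2\gamma r\eta)=\Omega(2^M)$. There are $O(M)$ statements, and unconstrained statements can be added to reach any large $m$.
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Gamma$ be a language, that is, a finite set of nonempty Boolean relations containing both facts. Consider systems~\eqref{model} over $\Gamma$ on strongly connected networks with $\tau<\infty$ and no stubborn agents. For $0<\epsilon\le1/2$ put $\mathcal N=(\tau/\omega)\log(m/(\pi_{\min}\epsilon))$. There are $C,c_0>0$, depending only on $\Gamma$, such that exactly one of the following holds.
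\begin{enumerate}
\item $\Gamma$ is tame. Then $\tc(\epsilon)\le Cm^2\mathcal N$ for every logic.
\item $\Gamma$ is shallow but not tame. Then $\tc(\epsilon)\le Cm^2\mathcal N$ for every compatible logic, and in particular for every satisfiable one. For all large $m$, some system of two individually consistent agents with $\tau=1$ and $\omega\ge c_0$ has $\tc(c_0)\ge2^{c_0m}$.
\item $\Gamma$ is not shallow. Then for all large $m$, some satisfiable logic has $\tc(1/4)\ge2^{c_0m}$ on every such network and for all weights. It admits weights with $\omega=1/3$.
\end{enumerate}
In every case $\tc(\epsilon)\le C^m\mathcal N$.
\end{theorem}

\begin{proof}
Under (S1) the inference graph has no heavy edges. Under (S2), heavy edges lead from positive to negative literals, and no edge leads back. The case (S3) is symmetric. So every logic over a shallow language has $D\le1$, and all the upper bounds follow from Theorem~\ref{thm:time}. The lower bounds are Lemmas~\ref{lem:double} and~\ref{lem:conflict}. In the former, every agent may hold every constraint with weight $1/3$. Comparing that lower bound with Theorem~\ref{thm:time}(b) shows that tame languages are shallow, so the cases are disjoint.
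\end{proof}

The middle case does occur. The relation $\neg(u\wedge v)\wedge(u\to z)\wedge(v\to z)$ satisfies (S1). Its polytope is a tetrahedron with the facet $x(u)+x(v)\le x(z)$, which is on none of the lists (T1)--(T3).

\subsection*{Where Do the Beliefs Settle?}

\begin{theorem}\label{thm:where}
Suppose that all closed groups are aperiodic. Within a closed group, the differences $x_\infty^i-x_\infty^j$ and the residuals $\rho_c(x_\infty^i)$, $c\in\Phi_i$, do not depend on the initial beliefs. If its logic $\Phi$ is compatible, the members agree on a point $z\in K(\Phi)$, and every satisfying assignment $\sigma$ has
\[
\|z-\sigma\|^2\le\sum_i\pi_i\|x_0^i-\sigma\|^2 .
\]
The limits of the remaining agents are the unique solution of~\eqref{outside} with entries in $[0,1]$.
\end{theorem}

\begin{proof}
The limit of a closed group lies in $x_*+\Xi$, so Lemma~\ref{lem:eq} gives the first claim. For a compatible logic, the profiles in $x_*+\Xi$ are consensus profiles coherent for all constraints. Consensus at $\sigma$ is an equilibrium, and the distance to it never increases. Finally,~\eqref{absorb} shows that every such solution of~\eqref{outside} is the limit.
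\end{proof}

\section*{Discussion}

Within the model~\eqref{model}, the worst case for a language containing both facts is either at most quadratic, up to a logarithm, or exponential. For satisfiable constraints, a shallow language is essentially no slower than a chain of equivalences, and exponential delay requires long chains of deductions with several premises. Contradictions between agents are a separate source of delay. They can make a shallow language exponentially slow, and they can do so exactly when it is not tame.

The results have limits. The model contains symmetric logic matrices with large diagonal, but not all the directed logic matrices of~\cite{fri16,nou}. Coherence is imposed one constraint at a time, so a limit need not come from a single distribution on complete truth assignments. The depth gives an upper bound for each compatible logic, and a particular deep logic may still converge quickly. We have not optimized the dependence on the arity $r$. The classification remains open for languages without facts, for statements with more than two values, and for entropic projections in place of Euclidean ones.

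\section*{Methods}

\subsection*{Projections}

We use three standard properties of the projection $\Pi$ on a nonempty closed convex set $K$~\cite{bb}. A point $p\in K$ equals $\Pi x$ if and only if it maximizes $\langle x-p,\cdot\rangle$ on $K$. The residual $\rho(x)=x-\Pi x$ is the gradient of the convex function $\frac12\dist(x,K)^2$. Finally,
\begin{equation}\label{firm}
\langle a-b,\rho(a)-\rho(b)\rangle\ge\|\rho(a)-\rho(b)\|^2 .
\end{equation}

\subsection*{Polytopes and Hoffman's Bound}

There are finitely many $0/1$ polytopes in at most $r$ coordinates. We fix for each a description by inequalities with integer coefficients and constant terms, and let $B=B(r)\ge1$ bound the $\ell_1$-norms of the rows.

We use Hoffman's error bound in the explicit form of Cook, Gerards, Schrijver and Tardos~\cite{cgst}. Let $G$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta$ in absolute value, and let $P=\{y:Gy\le b\}$ be nonempty. Then $\dist_\infty(x,P)\le d\Delta\|(Gx-b)_+\|_\infty$ for all $x$. If the rows have $\ell_1$-norm at most $B$, Hadamard's inequality gives
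\begin{equation}\label{hoffman}
\dist_\infty(x,P)\le d\,B^d\,\|(Gx-b)_+\|_\infty .
\end{equation}
The constant does not depend on $b$, so the bound also applies to translates and nonempty coordinate slices.

\subsection*{The Relaxation Time}

The number $\tau$ equals $1/(1-\sigma_2^2)$, where $\sigma_2$ is the norm of $A$ on functions of mean zero in $\ell^2(\pi)$. In a closed group with positive self-weights, equality in Jensen's inequality $\|Ay\|_\pi\le\|y\|_\pi$ forces $y$ to be constant, so $\tau$ is finite. For a reversible aperiodic group, $\sigma_2$ is the second largest modulus of an eigenvalue, and $\tau=O(1+t_{\mathrm{mix}})$~\cite{lpw}. Mixing-time bounds for reversible networks, such as those collected in~\cite{nou}, can therefore be substituted in Theorems~\ref{thm:time} and~\ref{thm:main}.

\end{document}
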